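\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pFq}[5]{{}_{#1}F_{#2}\!\left(\genfrac{}{}{0pt}{}{#3}{#4};#5\right)}
\newcommand{\BlackBox}{\hfill\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{An Elementary Route to Generalized Hypergeometric Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many covariance models used in statistics and approximation theory are particular or limiting cases of the generalized hypergeometric kernel of Emery, Porcu and Bevilacqua. The known proof that this kernel is positive definite rests on a positivity theorem for ${}_1F_2$ functions, obtained by expanding in squares of Bessel functions and estimating terminating ${}_7F_6$ series. This paper gives a short proof on the whole parameter range that assumes no such theorem. Differentiating one quadratic expression shows that the ${}_1F_2$ function cannot vanish before a function with shifted parameters does, and repeating the shift pushes the first zero to infinity. The kernel is then identified through two formulae of Gauss. We also determine its native space, and correct the earlier description of that space for kernels with hole effects.
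\end{abstract}

\section{Introduction}

A radial function can serve as a covariance, or as a reproducing kernel, only if it is positive definite. \citet{EPB} brought the spherical, Askey and Wendland models, among many others, into one class $\cH$, which also has the Mat\'ern and Gaussian models as limits. Their main theorem gives conditions under which the members of $\cH$ are positive definite. Two companion theorems describe the spectral density and the native space. Our purpose is to prove the main theorem by simpler means.

\subsection{Features of Interest}

\noindent\textbf{Sign of the spectrum.} The spectral densities in the class $\cH$ have the form $u^{2k}F(a^2u^2/4)$, up to a positive factor, with
\begin{equation}\label{F}
F(t)=\pFq{1}{2}{\alpha}{\beta,\gamma}{-t}=\sum_{n=0}^{\infty}c_nt^n,
\qquad c_n=\frac{(-1)^n(\alpha)_n}{(\beta)_n(\gamma)_n\,n!}.
\end{equation}
The difficulty is to show that $F\ge0$ on $[0,+\infty)$. Particular families were settled by \citet{Makai}, \citet{Steinig}, \citet{FI} and \citet{Gasper}, and a polygonal region of parameters by \citet{CY}. The larger region needed for $\cH$ is due to \citet{CCY}.

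\head{Support and hole effects.} The kernels vanish beyond the distance $a$. For $k=0$ they are the Gauss hypergeometric kernels of \citet{EA}, studied further by \citet{BCFE}. For $k\ge1$ they take negative values, which geostatisticians call a hole effect.

\head{Smoothness.} The decay of $F$ at infinity fixes the Sobolev regularity of the native space.

\subsection{Challenges and Contribution}

\citet{EPB} quote the inequality $F\ge0$ from \citet[Theorem 4.2]{CCY}, whose proof is the only one we know for the full range. That proof takes the polygonal region from \citet{CY}. On the remaining region it uses Gasper's expansion of $F$ in squares of Bessel functions. The coefficients are terminating ${}_4F_3$ series. Whipple's transformation turns them into ${}_7F_6$ series, which are then bounded from below case by case. According to \citet{CaY}, one of the cases had to be repaired in a correction published in 2026.

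We replace all of this with a single identity. Let $F_1$ be the function (\ref{F}) with parameters $(\alpha+1,\beta+2,\gamma+2)$. We write down a quadratic expression $Q$ in $F$, $F'$ and $F''$ that vanishes at the origin and is nonpositive at every zero of $F$. Its derivative is a combination of $F^2$ and $FF_1$, and the two inequalities that the theorem imposes on $\beta$ and $\gamma$ make the two coefficients nonnegative. So $F$ stays positive for as long as $F_1$ does. After many shifts the function is close to $1$ on any given interval, and positivity follows. Table \ref{tab} compares the two routes.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Only the first two rows concern the main theorem.}\label{tab}
\medskip
\begin{tabular}{p{2.6cm}p{6cm}p{5.7cm}}
\toprule
Step & \citet{EPB} and its sources & This paper\\
\midrule
Sign of $F$ & Gasper's expansion, fractional integrals, formulae of Saalsch\"utz and Whipple, ${}_7F_6$ estimates & Identity (\ref{key}) and induction\\[3pt]
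Fourier pair & A quoted discontinuous integral of a product ${}_0F_1\cdot{}_1F_2$ & Two formulae of Gauss and termwise differentiation\\[3pt]
Decay of $F$ & Asymptotic expansion of ${}_1F_2$ & Gr\"onwall's inequality\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The statement of Lemma 1 is the theorem of \citet{CCY} restricted to $\alpha>\frac12$, which is the only range that occurs in $\cH$. Our exponent $\sigma$ exceeds the Bessel order chosen in their proof by $\frac12$. After a change of variables, $Q$ is the form $2YY''-Y'^2+VY^2$, a classical tool for the zeros of solutions of third-order equations \citep{Gregus}. Differential equations were already used for particular families by \citet{Makai} and \citet{Steinig}. The Fourier pair for $k=0$ is due to \citet{EA}, and \citet[Appendix A]{EPB} observe that the other kernels follow from that case by differentiation, through the turning bands operator. What we believe to be new is the identity (\ref{key}) and the induction built on it.

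\subsection{How to Read this Paper}

Section \ref{sec:back} lists the textbook facts that we use. Section \ref{sec:class} states the results, and Section \ref{sec:concl} concludes. Appendix \ref{app:main} contains the complete proof of the main theorem and of the formula for the spectral density. Appendix \ref{app:sob} treats the native space and is not needed for the main theorem.

\section{Background}\label{sec:back}

\subsection{Notation}
\begin{itemize}
\item $\N=\{0,1,2,\dots\}$, and $(x)_n=x(x+1)\cdots(x+n-1)$.
\item $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\Delta$ denote the inner product, the norm and the Laplacian of $\R^d$.
\item ${}_pF_q$ denotes the generalized hypergeometric series, and $1/\Gamma$ is zero at the poles of $\Gamma$.
\item $f\asymp g$ means that $C^{-1}g\le f\le Cg$ for some constant $C>0$.
\end{itemize}

\subsection{Kernels, Spectral Densities and Native Spaces}

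We write $\Phi_d$ for the set of continuous functions $K:[0,+\infty)\to\R$ for which $K(\|\bx-\bx'\|)$ is a positive semidefinite kernel on $\R^d$. When $K(\|\cdot\|)$ is integrable, its $d$-radial spectral density is
\[
\widehat K(u)=(2\pi)^{-d}\int_{\R^d}e^{-\mathsf{i}\langle\bw,\bx\rangle}K(\|\bx\|)\dd\bx,\qquad u=\|\bw\|.
\]
If $K(\|\cdot\|)$ is continuous and integrable and $\widehat K\ge0$, then $\widehat K(\|\cdot\|)$ is integrable and Fourier inversion holds \citep[Chapter I, Corollary 1.26]{SW}. In particular, $K\in\Phi_d$.

If moreover $\widehat K>0$ almost everywhere, the native space $\cN(K)$, that is, the reproducing kernel Hilbert space of $K$, consists of the continuous $\varphi\in L_2(\R^d)$ for which
\begin{equation}\label{native}
\int_{\R^d}\frac{|\hat\varphi(\bw)|^2}{\widehat K(\|\bw\|)}\dd\bw
\end{equation}
is finite. This integral is a constant multiple of the squared norm \citep[Theorem 10.12]{Wendland}. Replacing $\widehat K(u)$ by $(1+u^2)^{-\tau}$, with $\tau>\frac d2$, gives the Sobolev space $H^\tau(\R^d)$.

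\subsection{Two Formulae of Gauss}

Let $p,q,s>0$ and $\rho=p+q+s$. Gauss's summation formula \citep[15.4.20]{Olver} reads
\begin{equation}\label{gsum}
\sum_{j=0}^\infty\frac{(p)_j(q)_j}{j!\,\Gamma(\rho+j)}=\frac{\Gamma(s)}{\Gamma(p+s)\Gamma(q+s)}.
\end{equation}
Define
\begin{equation}\label{G}
G(r)=\frac{(1-r)^{\rho-1}}{\Gamma(\rho)}\,\pFq{2}{1}{p,q}{\rho}{1-r}\quad(0\le r<1),\qquad G(r)=0\quad(r\ge1).
\end{equation}
For $s\notin\N$ and $0<r<1$, the connection formula for ${}_2F_1$ \citep[15.8.4 with 15.8.1]{Olver} reads
\begin{equation}\label{gcon}
G(r)=\frac{\Gamma(s)}{\Gamma(p+s)\Gamma(q+s)}\,\pFq{2}{1}{1-p-s,1-q-s}{1-s}{r}
+\frac{\Gamma(-s)\,r^s}{\Gamma(p)\Gamma(q)}\,\pFq{2}{1}{1-p,1-q}{1+s}{r}.
\end{equation}

\section{The Class $\cH$ and its Native Spaces}\label{sec:class}

\subsection{Establishing Positive Definiteness}

Let $\btheta=(a,\alpha,\beta,\gamma,d,k)$, where $a,\alpha,\beta,\gamma$ are positive, $d\ge1$ is an integer and $k\in\N$. Set $\cH_{\btheta}(h)=0$ for $h\ge a$ and, for $0\le h<a$,
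\begin{equation}\label{H}
\begin{split}
\cH_{\btheta}(h)={}&\pFq{3}{2}{\frac d2+k,\,1+\frac d2+k-\beta,\,1+\frac d2+k-\gamma}{1+\frac d2+k-\alpha,\,\frac d2}{\frac{h^2}{a^2}}\\
&+\varpi\left(\frac ha\right)^{2\alpha-d-2k}\pFq{3}{2}{\alpha,\,1+\alpha-\beta,\,1+\alpha-\gamma}{1+\alpha-\frac d2-k,\,\alpha-k}{\frac{h^2}{a^2}},
\end{split}
\end{equation}
where
\[
\varpi=\frac{\Gamma(\alpha)\Gamma(\beta-\frac d2-k)\Gamma(\gamma-\frac d2-k)\Gamma(\frac d2)\Gamma(\frac d2+k-\alpha)}
{\Gamma(\frac d2+k)\Gamma(\alpha-\frac d2-k)\Gamma(\beta-\alpha)\Gamma(\gamma-\alpha)\Gamma(\alpha-k)}.
\]
The next two results are Theorems 1 and 2 of \citet{EPB}, with the same hypotheses and conclusions.

\head{Theorem 1} (Positive definiteness)
{\itshape One has $\cH_{\btheta}\in\Phi_d$ whenever
\begin{itemize}
\item[(A.1)] $\alpha>\frac d2+k$;
\item[(A.2)] $2(\beta-\alpha)(\gamma-\alpha)\ge\alpha$;
\item[(A.3)] $2(\beta+\gamma)\ge6\alpha+1$;
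\item[(A.4)] $\alpha-\frac d2-k\notin\N$.\BlackBox
\end{itemize}}

\head{Theorem 2} (Spectral density)
{\itshape Under (A.1) to (A.4), $\cH_{\btheta}(\|\cdot\|)$ is integrable on $\R^d$ and
\[
\widehat{\cH}_{\btheta}(u)=
\frac{\Gamma(\frac d2)\Gamma(\alpha)\Gamma(\beta-\frac d2-k)\Gamma(\gamma-\frac d2-k)}
{\pi^{d/2}2^{d+2k}\Gamma(\frac d2+k)\Gamma(\alpha-\frac d2-k)\Gamma(\beta)\Gamma(\gamma)}\,
a^{d+2k}u^{2k}\,\pFq{1}{2}{\alpha}{\beta,\gamma}{-\frac{a^2u^2}{4}}
\]
for every $u\ge0$.}\BlackBox

\subsection{Sobolev Consequences}

Theorem 3 of \citet{EPB}, in the version of January 2025, states that $\cN(\cH_{\btheta})$ is norm equivalent to $H^{\alpha-k}(\R^d)$ when (A.3) is strict. This holds for $k=0$. It fails for $k\ge1$, because the spectral density then vanishes at $u=0$, but it becomes true again on bounded sets. In the corrected statement below, a space of restrictions carries the norm of the minimal extension.

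\head{Theorem 3} (Native space)
{\itshape Assume (A.1) to (A.4), with at least one of (A.2) and (A.3) strict. Then $\widehat{\cH}_{\btheta}(u)\asymp u^{2k}(1+u^2)^{-\alpha}$ on $[0,+\infty)$, and the following hold.
\begin{itemize}
\item[(i)] If $k=0$, then $\cN(\cH_{\btheta})=H^{\alpha}(\R^d)$, with equivalent norms.
\item[(ii)] If $k\ge1$, then $\cN(\cH_{\btheta})$ is a proper, continuously embedded subspace of $H^{\alpha-k}(\R^d)$.
\item[(iii)] For every $k$ and every bounded set $\Omega\subset\R^d$, the restrictions of $\cN(\cH_{\btheta})$ and of $H^{\alpha-k}(\R^d)$ to $\Omega$ coincide, with equivalent norms.\BlackBox
\end{itemize}}

The strictness assumption cannot be dropped from the two-sided bound. If (A.2) and (A.3) are both equalities, then $\{\beta,\gamma\}=\{\alpha+\frac12,2\alpha\}$. In that case $F(t)$ is a multiple of $t^{1/2-\alpha}J^2_{\alpha-1/2}(\sqrt t)$, where $J$ is the Bessel function, and so has positive zeros \citep[(2.4)]{CY}.

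\section{Concluding Remarks}\label{sec:concl}

Each condition in Theorem 1 has its own role in the proof. Conditions (A.2) and (A.3) give the signs of the two terms in (\ref{key}). Condition (A.1) makes $Q$ vanish at the origin and allows the Laplacian to be applied $k$ times. Condition (A.4) keeps logarithms out of (\ref{gcon}). We do not determine how far (A.2) can be relaxed; \citet{BCFE} discuss the gap between the known necessary and sufficient conditions.

\appendix

\section{Proofs of Positive Definiteness and of the Spectral Formula}\label{app:main}

Throughout the appendices we put
\[
p=\beta-\alpha,\qquad q=\gamma-\alpha,\qquad \sigma=\frac{\beta+\gamma-\alpha}{2}-\frac14,\qquad
\varepsilon=\frac{pq}{\alpha}-\frac12,\qquad \delta=\sigma-\alpha .
\]
Thus (A.2) says that $\varepsilon\ge0$. Condition (A.3) says that $\delta\ge0$, or equivalently that $p+q\ge\alpha+\frac12$. Together they force $p,q>0$.

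\head{Lemma 1}
{\itshape If $\alpha>\frac12$ and (A.2) and (A.3) hold, then $F\ge0$ on $[0,+\infty)$. If also $\varepsilon+\delta>0$, then $F>0$ there.}\BlackBox

\head{Proof of Lemma 1}
We may assume that $\varepsilon+\delta>0$. The remaining case follows by replacing $\gamma$ with $\gamma+\eta$ and letting $\eta\downarrow0$. Let $F_j$ be the function (\ref{F}) with parameters $(\alpha+j,\beta+2j,\gamma+2j)$, so that $F_0=F$. These parameters satisfy the same assumptions, because $\delta$ becomes $\delta+\frac j2$ and $2(p+j)(q+j)\ge\alpha+j$.

\smallskip\noindent\emph{Step 1: the identity.}
The recurrence $(n+1)(n+\beta)(n+\gamma)c_{n+1}=-(n+\alpha)c_n$ is the differential equation
\begin{equation}\label{ode}
t^2F'''+(\beta+\gamma+1)tF''+(t+\beta\gamma)F'+\alpha F=0.
\end{equation}
Put $b=\beta\gamma/\alpha=2\sigma+1+\varepsilon$. By the same recurrence, the coefficient of $t^n$ in $tF''+bF'+F$ is
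\[
\left(1-\frac{(n+\alpha)(n+b)}{(n+\beta)(n+\gamma)}\right)c_n=-\frac{pq}{\alpha}\,\frac{n\,c_n}{(n+\beta)(n+\gamma)}.
\]
In other words,
\begin{equation}\label{cont}
tF''+bF'+F=\lambda tF_1,\qquad \lambda=\frac{pq}{(\beta)_2(\gamma)_2}>0.
\end{equation}
Adding $\delta$ times (\ref{cont}) to (\ref{ode}) gives
\[
LF:=t^2F'''+\left(3\sigma+\tfrac32\right)tF''+(t+\sigma b)F'+\sigma F=\delta\lambda tF_1 .
\]
Now define
\[
Q=t^{2\sigma-1}B,\qquad B=2t^2FF''-t^2F'^2+(2\sigma+1)tFF'+(t+\sigma\varepsilon)F^2 .
\]
Since
\[
B'=2t^2FF'''+(2\sigma+5)tFF''+(2\sigma-1)tF'^2+(2t+2\sigma+1+2\sigma\varepsilon)FF'+F^2,
\]
we have $(2\sigma-1)B+tB'=\sigma(2\sigma-1)\varepsilon F^2+2tF\,LF$. Hence
\begin{equation}\label{key}
\boxed{\;Q'=\varepsilon\,\sigma(2\sigma-1)\,t^{2\sigma-2}F^2+2\delta\lambda\,t^{2\sigma}FF_1\;}\qquad(t>0).
\end{equation}
Moreover $Q(0+)=0$, because $\sigma\ge\alpha>\frac12$.

\smallskip\noindent\emph{Step 2: the induction.}
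Fix $T>0$ and suppose that $F_1>0$ on $[0,T]$. Recall that $F(0)=1$. If $F$ had a first zero $t_0\in(0,T]$, then (\ref{key}) would give $Q'>0$ on $(0,t_0)$, and therefore
\[
0<Q(t_0)=-t_0^{2\sigma+1}F'(t_0)^2,
\]
which is impossible. So $F>0$ on $[0,T]$. Applied to the shifted parameters, this shows that $F_j>0$ on $[0,T]$ whenever $F_{j+1}>0$ on $[0,T]$.

Since $(\alpha+j)_n\le(\beta+2j)_n$, the series (\ref{F}) gives $|F_j-1|\le e^{T/(\gamma+2j)}-1$ on $[0,T]$. Thus $F_j>0$ on $[0,T]$ for large $j$, and then for $j=0$ by downward induction. As $T$ is arbitrary, the lemma follows.

\head{Proof of Theorems 1 and 2}
By scaling we may take $a=1$. Put $\mu=\frac d2$, $s=\alpha-\mu$ and $r=\|\bx\|^2$. By (A.1) and (A.4), $s>k$ and $s\notin\N$. Let $\psi(\bx)=G(r)$, with $G$ as in (\ref{G}). We show that $\cH_{\btheta}(\|\cdot\|)$ is a positive multiple of $(-\Delta)^k\psi$, and then compute the Fourier transform of $\psi$.

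\smallskip\noindent\emph{Step 1: the kernel.}
The function $\psi$ is smooth away from the origin and the unit sphere. Near the origin, by (\ref{gcon}), it is a smooth function plus $\|\bx\|^{2s}$ times a smooth function. Near the sphere it is $\max(1-r,0)^{\rho-1}$ times a smooth function. Since
\[
\rho-1\ge\alpha+s-\tfrac12\ge2s>2k,
\]
$\psi$ is a compactly supported function of class $C^{2k}$ on $\R^d$.

Using $(1-x)_n/\Gamma(x)=(-1)^n/\Gamma(x-n)$, write (\ref{gcon}) as
\[
\psi=\sum_{n=0}^\infty\frac{(-1)^n}{n!}\left[\frac{\Gamma(s-n)\,r^n}{\Gamma(p+s-n)\Gamma(q+s-n)}
+\frac{\Gamma(-s-n)\,r^{s+n}}{\Gamma(p-n)\Gamma(q-n)}\right],\qquad 0<r<1.
\]
From $\Delta r^w=4w(w+\mu-1)r^{w-1}$ we get $(-\Delta/4)^kr^w=(-w)_k(w+\mu-k)_k\,r^{w-k}$. Apply this term by term. The powers $r^n$ with $n<k$ disappear, and after replacing $n$ by $n+k$ in the first series we obtain
\[
\left(-\frac\Delta4\right)^k\psi=\sum_{n=0}^\infty\frac{(-1)^n}{n!}\left[\frac{(\mu+n)_k\,\Gamma(m-n)\,r^n}{\Gamma(p+m-n)\Gamma(q+m-n)}
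+\frac{(\alpha-k+n)_k\,\Gamma(-m-n)\,r^{m+n}}{\Gamma(p-n)\Gamma(q-n)}\right],
\]
where $m=s-k=\alpha-\frac d2-k>0$. By the same gamma identity and $(x+n)_k=(x)_k(x+k)_n/(x)_n$, the right-hand side equals
\[
A\;\pFq{3}{2}{\mu+k,\,1-p-m,\,1-q-m}{1-m,\,\mu}{r}+A^*r^m\,\pFq{3}{2}{\alpha,\,1-p,\,1-q}{1+m,\,\alpha-k}{r},
\]
with
\[
A=\frac{(\mu)_k\,\Gamma(m)}{\Gamma(p+m)\Gamma(q+m)}>0,\qquad
A^*=\frac{(\alpha-k)_k\,\Gamma(-m)}{\Gamma(p)\Gamma(q)}=A\varpi .
\]
Comparison with (\ref{H}) shows that
\begin{equation}\label{lap}
(-\Delta/4)^k\psi(\bx)=A\,\cH_{\btheta}(\|\bx\|)
\end{equation}
for $0<\|\bx\|<1$. Both sides are continuous at the origin and vanish for $\|\bx\|\ge1$, so (\ref{lap}) holds on $\R^d$. In particular, $\cH_{\btheta}(\|\cdot\|)$ is continuous and integrable.

\smallskip\noindent\emph{Step 2: the spectral density.}
The series of $G$ in powers of $1-r$ has positive terms. For $z>0$, the beta integral and (\ref{gsum}), with $s+z$ in place of $s$, give
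\[
\int_0^1r^{z-1}G(r)\dd r=\Gamma(z)\sum_{j=0}^\infty\frac{(p)_j(q)_j}{j!\,\Gamma(\rho+z+j)}
=\frac{\Gamma(z)\Gamma(s+z)}{\Gamma(p+s+z)\Gamma(q+s+z)}.
\]
With $u=\|\bw\|$, the mean of $e^{-\mathsf{i}\langle\bw,\bx\rangle}$ over the sphere $\|\bx\|^2=r$ is $\sum_n(-ru^2/4)^n/((\mu)_n\,n!)$, and this series converges uniformly for $r\le1$. The radial volume element is $\pi^\mu r^{\mu-1}\dd r/\Gamma(\mu)$. Taking $z=\mu+n$, we find
\[
\int_{\R^d}e^{-\mathsf{i}\langle\bw,\bx\rangle}\psi(\bx)\dd\bx
=\pi^\mu\sum_{n=0}^\infty\frac{\Gamma(\alpha+n)\,(-u^2/4)^n}{\Gamma(\beta+n)\Gamma(\gamma+n)\,n!}
=\frac{\pi^\mu\,\Gamma(\alpha)}{\Gamma(\beta)\Gamma(\gamma)}\,F\!\left(\frac{u^2}4\right).
\]
The operator $(-\Delta/4)^k$ multiplies this transform by $(u^2/4)^k$. By (\ref{lap}),
\[
\widehat{\cH}_{\btheta}(u)=\frac{\Gamma(\alpha)}{\pi^\mu\,2^{d+2k}\,\Gamma(\beta)\Gamma(\gamma)\,A}\;u^{2k}F\!\left(\frac{u^2}4\right),
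\]
which is Theorem 2. Condition (A.1) implies $\alpha>\frac12$, so Lemma 1 gives $\widehat{\cH}_{\btheta}\ge0$. Hence $\cH_{\btheta}\in\Phi_d$, which is Theorem 1.

\section{Proofs for the Native Space}\label{app:sob}

The next lemma can also be derived from the classical asymptotic expansion of ${}_1F_2$, which \citet{EPB} use when $\delta>0$. We give a direct argument.

\head{Lemma 2}
{\itshape Under the assumptions of Lemma 1, with $\varepsilon+\delta>0$, one has $F(t)\asymp(1+t)^{-\alpha}$ on $[0,+\infty)$.}\BlackBox

\head{Proof of Lemma 2}
As $F$ is continuous and positive, it suffices to bound $f=t^\alpha F$ above and below by positive constants for large $t$. Put
\[
M(t)=\int_0^1\!\!\int_0^1v^{\beta-1}w^{\gamma-1}F(vwt)\dd v\dd w=\sum_{n=0}^\infty\frac{c_nt^n}{(n+\beta)(n+\gamma)},
\qquad g=pq\,t^{\alpha-1}(F+tM).
\]
Both functions are positive for $t>0$, by Lemma 1. Comparing coefficients gives
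\begin{equation}\label{sys}
(F+tM)'=(1-\alpha)M,\qquad tF''+\left(2\sigma+\tfrac12\right)F'+F=pq\,M.
\end{equation}
Let a dot denote differentiation with respect to $\xi=2\sqrt t$, and take $t\ge1$. Then (\ref{sys}) becomes
\[
\dot g=\frac{\kappa_1f}{\xi^3},\qquad \ddot f+\frac{4\delta}{\xi}\dot f+f=g+\frac{\kappa_2f}{\xi^2},
\]
where $\kappa_1=8(\alpha-1)pq$ and $\kappa_2=4\alpha(p+q-1)-4pq$. Set $y=f-g$ and $z=\dot f+2\delta y/\xi$. Up to errors $O(\xi^{-2}(|y|+g))$, we have $\dot y=z-2\delta y/\xi$ and $\dot z=-y-2\delta z/\xi$. So $E=y^2+z^2$ satisfies
\[
\dot E=-\frac{4\delta}{\xi}E+O\big(\xi^{-2}(E+g^2)\big),\qquad\text{while}\qquad g\dot g=O\big(\xi^{-3}(E+g^2)\big).
\]
By Gr\"onwall's inequality, $E+g^2$ is bounded. Therefore $f$, $\dot f$ and $\ddot f$ are bounded, and $g=\ell+O(1/t)$ for some $\ell\ge0$. It remains to bound $f$ from below.

If $\delta>0$, the derivative of $\xi^{4\delta}E$ is $O(\xi^{4\delta-2})$. Hence $E\to0$ and $f\to\ell$. By (\ref{sys}),
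\[
t\,(tg)'=pq\,t^\alpha(\alpha F+tM)\ge\tfrac12\,tg .
\]
Thus $tg$ is unbounded, which rules out $\ell=0$.

If $\delta=0$, then $\sigma=\alpha$ and
\[
Q=2f\ddot f-\dot f^2+\left(1+\frac{\alpha(1+\varepsilon-\alpha)}{t}\right)f^2\le Cf
\]
for some constant $C>0$. By (\ref{key}) and Lemma 1, $Q(t)\ge Q(1)>0$ for $t\ge1$. Hence $f\ge Q(1)/C$.

\head{Proof of Theorem 3}
Theorem 2 and Lemma 2 give the two-sided bound, which can be written as
\begin{equation}\label{weight}
\frac1{\widehat{\cH}_{\btheta}(u)}\asymp\frac{(1+u^2)^{\alpha-k}}{\min(1,u)^{2k}},\qquad u>0.
\end{equation}
In view of (\ref{native}), this proves (i) and the continuous embedding of $\cN(\cH_{\btheta})$ in $H^{\alpha-k}(\R^d)$.

For $k\ge1$, let $\hat\varphi(\bw)=\|\bw\|^{k-d/2}$ on the unit ball and $\hat\varphi=0$ elsewhere. Then $\varphi\in H^{\alpha-k}(\R^d)$, but the integral (\ref{native}) diverges at the origin. This proves (ii).

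For (iii), the embedding gives one direction. For the other, choose a smooth, compactly supported $\chi$ equal to $1$ on $\Omega$, and a vector $\bv$ longer than the diameter of its support. Given $\varphi\in H^{\alpha-k}(\R^d)$, put
\[
\varphi_*(\bx)=\sum_{j=0}^k(-1)^j\binom kj(\chi\varphi)(\bx-j\bv).
\]
Then $\varphi_*=\varphi$ on $\Omega$. The Fourier transform of $\varphi_*$ is that of $\chi\varphi$ multiplied by $(1-e^{-\mathsf{i}\langle\bw,\bv\rangle})^k$, a factor that is $O(\min(1,\|\bw\|)^k)$. By (\ref{weight}), and because multiplication by $\chi$ is bounded on $H^{\alpha-k}(\R^d)$,
\[
\|\varphi_*\|_{\cN(\cH_{\btheta})}\le C\|\chi\varphi\|_{H^{\alpha-k}(\R^d)}\le C'\|\varphi\|_{H^{\alpha-k}(\R^d)},
\]
with constants independent of $\varphi$. This proves (iii).

\end{document}
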